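\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\relu}{ReLU}
\title{Weisfeiler and Leman Take a Shortcut:\\ A Farthest-Point Proof That GNNs Match the 1-WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morris et al.\ proved that graph neural networks (GNNs) distinguish the same nodes as the $1$-dimensional Weisfeiler-Leman algorithm ($1$-WL), even if each layer is just an affine map followed by a sign or ReLU activation. We give a two-paragraph proof of their simulation theorem. Each color gets one neuron, defined by a closed formula, and the resulting features are seen to be linearly independent by looking at a point of largest norm. The argument treats labeled and unlabeled graphs, and both activations, at once. It uses one layer per iteration and at most $n$ neurons per layer on a graph with $n$ nodes.
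\end{abstract}

\section{Introduction}
The expressive power of GNNs is usually measured against the $1$-WL. The reason is the main result of Morris et al.~\cite{Mor19}, obtained independently for a different architecture by Xu et al.~\cite{Xu19}: a GNN never separates two nodes of the same $1$-WL color, and a suitably chosen GNN separates all other pairs.

The first half is a direct induction. The second half is also easy if a layer may compute an arbitrary function. The substance of the theorem in~\cite{Mor19} is that it holds for the \emph{basic} architecture, which has sum aggregation and a single affine map and activation per layer, and that width $O(n)$ suffices. The known proofs for sign and ReLU activations make the network imitate the hashing step of the $1$-WL. They decode the features into color counts, pack the counts into one number, and unpack that number into a new vector.

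\xhdr{Present Work}
We show that this detour can be skipped. Let $x(v)$ be the vector that a layer receives at node $v$, that is, the feature of $v$ together with the sum of the features of its neighbors. For each vector $q$ that occurs in this way we use, after a translation and a scaling, the neuron
\[
x\;\longmapsto\;\sigma\big(1+\|x\|^2-\|q\|^2-\|x-q\|^2\big).
\]
Its argument is affine in $x$, because the quadratic terms cancel. It fires on $q$, and on no other occurring vector of norm at most $\|q\|$. So in a linear combination of the outputs, the contribution of the longest input cannot cancel. This gives linear independence, which is all that the next layer needs.

\xhdr{Key Contributions}
\begin{enumerate}
\item We prove the theorem of Morris et al.\ from the definitions, with one extremal argument and one induction. The proof applies to every linearly independent encoding of the labels.
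\item The weights are explicit. For ReLU and one-hot labels, the two weight matrices can be taken to be twice the transposes of the matrices they multiply. For the sign function and one-hot labels, all parameters can be taken to be integers with $O(\log n)$ bits.
\end{enumerate}

\section{Related Work}
Our induction hypothesis, that different colors are represented by linearly independent vectors, is that of Morris et al.~\cite{Mor19}. Their construction has width $2n$, and for ReLU it spends two layers per iteration. The closest later work is by Geerts, Mazowiecki, and P\'erez~\cite{Gee21}. They refine this construction so that it needs only one ReLU layer per iteration and one weight matrix per layer. Thus the depth bound in our Theorem~\ref{thm:equal} is due to them. Barcel\'o et al.~\cite{Bar22} carry the construction over to multi-relational graphs.

Other proofs change the architecture. Xu et al.~\cite{Xu19} place a multilayer perceptron in each layer and invoke universal approximation. Grohe~\cite{Gro21} notes that this is simpler than the proof in~\cite{Mor19}, but that it gives up the single layer and the size bound. Aamand et al.~\cite{Aam22} obtain much smaller networks with deeper, randomized update functions. For analytic non-polynomial activations, Amir et al.~\cite{Ami23} show that width one suffices. Bravo, Kozachinskiy, and Rojas~\cite{Bra24} give a short proof of this, and Kojelis and Lutz~\cite{Koj26} obtain rational weights for the sigmoid and related functions, assuming Schanuel's conjecture. These three results do not cover sign or ReLU. See~\cite{Kuu26} for a recent survey.

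The statement of our only lemma is a form of the classical fact that $m$ hidden neurons can interpolate $m$ data points~\cite{Hua91,Sar91,Pin99,Zha17}, which is most often proved by first projecting the points onto a suitable line. The idea of cutting off one point at a time with a hyperplane also comes from this literature, see Huang and Huang~\cite{Hua91}, and it is standard in convex geometry that a farthest point can be cut off. We claim neither idea. Our contribution is to apply them, in closed form, directly to the aggregated features, where they replace the entire hashing construction.

\section{Preliminaries}

\subsection{Notation and Background}
A \emph{labeled graph} $(G,l)$ consists of a finite graph $G=(V,E)$ with $n=|V|\ge1$ and a function $l$ on $V$. We write $N(v)$ for the set of neighbors of $v$ and $\oms\dots\cms$ for a multiset. Vectors are rows, and $\|\cdot\|$ is the Euclidean norm.

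Any function $c$ on $V$ is a \emph{coloring}, and its \emph{colors} are the values it takes. We write $c\sqsubseteq d$ if $d(v)$ is determined by $c(v)$, and $c\equiv d$ if both $c\sqsubseteq d$ and $d\sqsubseteq c$. A vector-valued function $f$ on $V$ is an \emph{independent encoding} of $c$ if there are linearly independent vectors $e_\gamma$, one for each color $\gamma$ of $c$, such that $f(v)=e_{c(v)}$ for all $v$. In this case $c\equiv f$. The one-hot encoding is an example.

\subsection{Weisfeiler-Leman Algorithm}
The $1$-WL starts from $c^{(0)}_l=l$ and, with an injective function \textsc{hash}, computes
\begin{equation}\label{eq:wl}
c^{(t)}_l(v)=\textsc{hash}\Big(c^{(t-1)}_l(v),\,\oms c^{(t-1)}_l(w)\mid w\in N(v)\cms\Big).
\end{equation}

\subsection{Graph Neural Networks}
A \emph{$1$-GNN} starts from features $f^{(0)}\equiv l$ and computes
\begin{equation}\label{eq:general}
f^{(t)}(v)=f^{(t)}_{\mathrm{merge}}\Big(f^{(t-1)}(v),\,f^{(t)}_{\mathrm{aggr}}\big(\oms f^{(t-1)}(w)\mid w\in N(v)\cms\big)\Big)
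\end{equation}
for some functions $f^{(t)}_{\mathrm{merge}}$ and $f^{(t)}_{\mathrm{aggr}}$. The \emph{basic} architecture is the special case
\begin{equation}\label{eq:basic}
f^{(t)}(v)=\sigma\Big(f^{(t-1)}(v)\,W^{(t)}_1+\sum_{w\in N(v)}f^{(t-1)}(w)\,W^{(t)}_2+b^{(t)}\Big),
\end{equation}
where $\sigma\colon\RR\to\RR$ acts on each coordinate. The \emph{width} of layer $t$ is the number of coordinates of $f^{(t)}$. The proofs in~\cite{Mor19} use $\relu(z)=\max\{z,0\}$ and the function $\sgn$, which is $1$ for $z>0$ and $-1$ for $z\le0$. Both satisfy the following condition, which is all that we need:
\begin{equation}\label{eq:sigma}
\sigma(z)=\sigma(0)\ \text{ for all } z\le0,\qquad\text{and}\qquad \sigma(1)\notin\{0,\sigma(0)\}.
\end{equation}

\section{Relationship Between 1-WL and 1-GNNs}
We state the two halves of the equivalence, numbered as in~\cite{Mor19}. The proofs are in the appendix.

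\begin{theorem}\label{thm:refine}
For every labeled graph $(G,l)$, every $1$-GNN, and every $t\ge0$, we have $c^{(t)}_l\sqsubseteq f^{(t)}$.
\end{theorem}

\begin{theorem}\label{thm:equal}
Let $(G,l)$ be a labeled graph with $n$ nodes, and let $f^{(0)}$ be any independent encoding of $l$. Let $\sigma$ be $\sgn$, $\relu$, or any other function satisfying~\eqref{eq:sigma}. Then there is a sequence of basic layers~\eqref{eq:basic}, each of width at most $n$, such that $f^{(t)}$ is an independent encoding of $c^{(t)}_l$ for all $t\ge0$. In particular,
\[
c^{(t)}_l\equiv f^{(t)}\qquad\text{for all }t\ge0 .
\]
Moreover, the biases can be given any prescribed values, for instance zero.
\end{theorem}

To compare finitely many graphs, apply Theorem~\ref{thm:equal} to their disjoint union. By linear independence, two of the graphs then have the same readout $\sum_v f^{(t)}(v)$ exactly if they have the same color histogram in iteration $t$. Remark~\ref{rem:sigmoid} extends the theorem to the logistic sigmoid and $\tanh$.

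\subsection{Comparison of the Proofs}
The proof of Theorem~\ref{thm:equal} in~\cite{Mor19} has six steps.
\begin{enumerate}
\item It introduces two modified refinement rules, for unlabeled and for labeled graphs, and proves each of them equivalent to~\eqref{eq:wl}.
\item It recovers integer color counts from the features by a change of basis.
\item It packs these counts into a single number in base $n$.
\item It sorts these numbers and chooses thresholds between them to get a non-singular staircase matrix.
\item It carries the initial labels along in $n$ additional coordinates.
\item It emulates each sign layer by two ReLU layers.
\end{enumerate}
The refinement in~\cite{Gee21} streamlines the treatment of labels and of ReLU, but is still built on steps 2--4. Our proof has no counterpart to steps 1, 2, 3, 5, and 6, and it replaces step 4 by the choice of one point of largest norm. Labels need no separate treatment, because our lemma only requires its input vectors to be distinct.

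The short proof for analytic activations in~\cite{Bra24} has an induction like ours. To start and maintain it, that proof uses the rational independence of square roots of primes, the identity theorem, an asymptotic comparison of Taylor coefficients, and a countability argument. We use the expansion of $\|x-q\|^2$. In return,~\cite{Bra24} obtains width one and weights that work for all graphs. Our networks depend on the graph, as do those of~\cite{Mor19}. For ReLU, no single network can match even two iterations of the $1$-WL on all graphs~\cite{Kha23}.

\section{$k$-dimensional Graph Neural Networks}
For $2\le k\le n$, let $G_k$ be the graph whose nodes are the $k$-element subsets of $V$, with two sets adjacent if they share $k-1$ elements. Label each set by the isomorphism type of the labeled subgraph that it induces. The \emph{set-based $k$-WL} of~\cite{Mor19} computes colorings $c^{(t)}_{\mathrm{s},k,l}$ by applying~\eqref{eq:wl} to $G_k$. A \emph{$k$-GNN} computes features $f^{(t)}_k$ by applying~\eqref{eq:basic} to $G_k$, starting from features equivalent to these labels. The higher-order results of~\cite{Mor19} are then special cases of the two theorems.

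\begin{proposition}\label{pro:refine}
Every $k$-GNN satisfies $c^{(t)}_{\mathrm{s},k,l}\sqsubseteq f^{(t)}_k$ for all $t\ge0$.
\end{proposition}

\begin{proposition}\label{pro:equal}
For every labeled graph, some $k$-GNN satisfies $c^{(t)}_{\mathrm{s},k,l}\equiv f^{(t)}_k$ for all $t\ge0$.
\end{proposition}

\section{Conclusion}
Basic GNNs match the $1$-WL for two reasons. Summation turns linearly independent features into distinct vectors for distinct multisets, and one layer of neurons turns distinct vectors back into linearly independent features. The first fact is the definition of linear independence, and the second follows by looking at a farthest point.

\begin{thebibliography}{99}\small
\bibitem{Aam22} A.~Aamand, J.~Y. Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In \emph{NeurIPS}, 2022.
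\bibitem{Ami23} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
\bibitem{Bar22} P.~Barcel\'o, M.~Galkin, C.~Morris, and M.~Romero Orth. Weisfeiler and Leman go relational. In \emph{Learning on Graphs}, 2022. arXiv:2211.17113.
\bibitem{Bra24} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. In \emph{ICML}, 2024. arXiv:2402.03966.
\bibitem{Gee21} F.~Geerts, F.~Mazowiecki, and G.~A. P\'erez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. In \emph{ICML}, 2021. arXiv:2004.02593.
\bibitem{Gro21} M.~Grohe. The logic of graph neural networks. In \emph{LICS}, 2021. arXiv:2104.14624.
\bibitem{Hua91} S.-C. Huang and Y.-F. Huang. Bounds on the number of hidden neurons in multilayer perceptrons. \emph{IEEE Transactions on Neural Networks} 2(1), 1991.
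\bibitem{Kha23} S.~Khalife and A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
\bibitem{Koj26} D.~Kojelis and C.~Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.
\bibitem{Kuu26} A.~Kuusisto and C.~Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.
\bibitem{Mor19} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019. arXiv:1810.02244.
\bibitem{Pin99} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8:143--195, 1999.
\bibitem{Sar91} M.~A. Sartori and P.~J. Antsaklis. A simple method to derive bounds on the size and to train multilayer neural networks. \emph{IEEE Transactions on Neural Networks} 2(4), 1991.
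\bibitem{Xu19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\bibitem{Zha17} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.
\end{thebibliography}

\section{\LARGE Appendix}

\section{Proof of Theorem 1}
This is the usual induction~\cite{Mor19,Xu19}, included for completeness.

\begin{proof}
For $t=0$ we have $f^{(0)}\equiv l$. For $t>0$, by~\eqref{eq:wl}, the color $c^{(t)}_l(v)$ determines the previous color of $v$ and the multiset of the previous colors of its neighbors. By induction, these determine $f^{(t-1)}(v)$ and $\oms f^{(t-1)}(w)\mid w\in N(v)\cms$, which determine $f^{(t)}(v)$ by~\eqref{eq:general}.
\end{proof}

\section{Proof of Theorem 2}

\begin{lemma}\label{lem:far}
Let $\sigma$ satisfy~\eqref{eq:sigma}. For every finite non-empty set $X\subset\RR^d$ there is an affine map $\alpha\colon\RR^d\to\RR^{|X|}$ such that the vectors $\sigma(\alpha(x))$, $x\in X$, form a linearly independent family.
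\end{lemma}

\begin{proof}
Translations and scalings can be absorbed into $\alpha$, so assume that $0\in X$ and that distinct points of $X$ have distance at least $1$. Give $\alpha$ one coordinate for each $q\in X$, namely
\begin{equation}\label{eq:neuron}
\alpha_q(x)=1+2\langle x-q,\,q\rangle=1+\|x\|^2-\|q\|^2-\|x-q\|^2 .
\end{equation}
Suppose that $\sum_{x\in S}\lambda_x\,\sigma(\alpha(x))=0$, where $\emptyset\ne S\subseteq X$ and all $\lambda_x\ne0$. Since $\alpha_0$ is constantly $1$ and $\sigma(1)\neq0$, coordinate $0$ gives $\sum_{x\in S}\lambda_x=0$. Let $q$ be a point of largest norm in $S$. By~\eqref{eq:neuron}, we have $\alpha_q(q)=1$, and $\alpha_q(x)\le0$ for every other $x\in S$. So coordinate $q$ gives
\[
0=\lambda_q\,\sigma(1)+\sum_{x\in S\setminus\{q\}}\lambda_x\,\sigma(0)=\lambda_q\big(\sigma(1)-\sigma(0)\big)\ne0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 2]
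We use induction on $t$, the case $t=0$ being the hypothesis. Let $f^{(t-1)}$ encode the colors $\gamma$ of $c^{(t-1)}_l$ by linearly independent vectors $e_\gamma$, and put
\[
x(v)=\Big(f^{(t-1)}(v),\ \sum_{w\in N(v)}f^{(t-1)}(w)\Big).
\]
The first component identifies the color of $v$. In the second, the coefficient of $e_\gamma$ is the number of neighbors of $v$ with color $\gamma$. Hence $x\equiv c^{(t)}_l$ by~\eqref{eq:wl}. Take $\alpha$ from Lemma~\ref{lem:far} for $X=\{x(v)\mid v\in V\}$. Then $f^{(t)}(v)=\sigma(\alpha(x(v)))$ is an independent encoding of $c^{(t)}_l$. As $\alpha$ is affine, this is a layer of the form~\eqref{eq:basic}, of width $|X|\le n$. Finally, to change its bias from $b$ to any $b'$, add to $W^{(t)}_1$ the matrix of a linear map that sends every $e_\gamma$ to $b-b'$.
\end{proof}

\subsection{Explicit Weights and Other Activation Functions}
The following remarks are not needed for Theorem~\ref{thm:equal}.

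\begin{remark}[Explicit weights]
Let $f^{(0)}$ be the one-hot encoding of the labels occurring in $G$, and let $\sigma$ be $\relu$ or $\sgn$. Distinct integer vectors have distance at least $1$. So no scaling is needed in Lemma~\ref{lem:far}, and by induction all weights and features are integers.

For $\relu$, no translation is needed either: it was only used to evaluate the coefficient of $\sigma(0)$, and $\relu(0)=0$. Repeating a coordinate preserves linear independence, so we may use one neuron $\alpha_{x(u)}$ for each node $u$. If $A$ is the adjacency matrix of $G$ and $F$ is the matrix with rows $f^{(t-1)}(v)$, then layer $t$ is given by
\[
W^{(t)}_1=2F^{\top},\qquad W^{(t)}_2=2(AF)^{\top},\qquad b^{(t)}_u=1-2\|x(u)\|^2 .
\]

For $\sgn$, let $o\in X$ be the point that is moved to the origin. In the original coordinates, neuron $q$ has weight vector $2(q-o)$ and bias $1-2\langle q,q-o\rangle$. The points of $X$ have at most $2n$ coordinates, each of absolute value at most $n$. So in every layer the weights have absolute value at most $4n$, and the biases at most $8n^3+1$.
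\end{remark}

\begin{remark}[Sigmoid activations]\label{rem:sigmoid}
Lemma~\ref{lem:far}, and hence Theorem~\ref{thm:equal}, also holds if $\sigma$ is bounded, has a limit $a$ at $-\infty$, and satisfies $\sigma(1)\notin\{0,a\}$. This includes the logistic sigmoid and $\tanh$.

To see this, normalize $X$ as in the lemma and list its points as $x_1=0,x_2,\dots,x_m$ in order of non-decreasing norm. For $R>0$, consider the matrix with entries $M_{ij}=\sigma\big(1+2R\langle x_i-x_j,x_j\rangle\big)$. Its first column is constantly $\sigma(1)\ne0$, so subtracting $a$ from all entries of the other columns does not change the determinant. The diagonal then reads $\sigma(1),\sigma(1)-a,\dots,\sigma(1)-a$. For $i<j$, the argument of $\sigma$ is at most $1-R$ by~\eqref{eq:neuron}. So as $R\to\infty$, the entries above the diagonal tend to $0$, while all entries stay bounded. Therefore $\det M\to\sigma(1)(\sigma(1)-a)^{m-1}\ne0$, and the rows of $M$ are linearly independent for large $R$.
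\end{remark}

\section{Proofs of Proposition 3 and Proposition 4}
\begin{proof}
As in~\cite{Mor19}, we pass to the labeled graph $G_k$, on which the set-based $k$-WL is the $1$-WL and a $k$-GNN is a basic $1$-GNN. Theorem~\ref{thm:refine} gives Proposition~\ref{pro:refine}. Theorem~\ref{thm:equal}, applied to the one-hot encoding of the isomorphism types, gives Proposition~\ref{pro:equal}.
\end{proof}

\end{document}
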